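# Learning Halfspaces in the Non-interactive Local Privacy Model with One Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the result of Su, Xu and Wang that, for well-spread distributions, halfspaces can be PAC learned under non-interactive local differential privacy (NLDP) from $\tilde O(d\,\mathrm{Poly}(1/\epsilon,1/\alpha))$ private samples and $O(d/\alpha^4)$ public unlabeled samples. We give a short proof with better bounds. Each user randomizes the vector $yx$, and the server solves one linear program. At constant confidence, this takes $O(d/(\epsilon^2\alpha^2))$ private and $O(d/\alpha^2)$ public samples, with pure privacy. Their formal theorem also asserts that the private sample size does not depend on the error $\alpha$. We show that this is false for every algorithm, and that our dependence on $\epsilon$ and $\alpha$ is optimal under pure privacy. For their second setting, mixture distributions, independence of $\alpha$ does hold, and we prove it with a similar linear program.

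## 1 Introduction

In local differential privacy, users randomize their own records before a server sees them. The non-interactive version (NLDP) allows each user a single message. This is convenient in practice but costly in theory: even large-margin halfspaces can require exponentially many samples (Dagan and Feldman, 2020). Daniely and Feldman (2019) showed that polynomially many samples suffice for large-margin halfspaces if the server also has access to unlabeled data. Su, Xu and Wang (2022), henceforth SXW, replaced the margin by assumptions on the distribution. Their introduction and their Table 1 state the main result as follows (see Sections 3 and 4 for definitions).

**Claim 1 (SXW).** *Suppose the marginal distribution is isotropic and bounded, and satisfies anti-concentration and anti-anti-concentration, all with constant parameters. Then an efficient NLDP algorithm learns halfspaces to error $\alpha$ from $n=\tilde O(d\,\mathrm{Poly}(1/\epsilon,1/\alpha))$ private samples and $m=O(d/\alpha^4)$ public unlabeled samples.*

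There are two reasons to return to this result. First, its derivation uses heavy tools: a polynomial approximation of the hinge loss, an inexact gradient method, a majority vote, and a non-convex learner for Massart noise. Second, the theorem displayed in their Section 4 goes beyond Claim 1. It asserts
$$n=\tilde O\big(d\log^2(1/\beta)\,\mathrm{Poly}(\log(1/\delta),1/\epsilon)\big),$$
with no dependence on $\alpha$. **That stronger assertion is false**, so the statement we prove is Claim 1. Our contributions are the following.

1. We prove Claim 1 with a different algorithm, improving both sample sizes and taking $\delta=0$ (Theorem 1). The proof compares an upper and a lower bound on one empirical loss. It imports only two textbook concentration inequalities.

2. We show that $n=\Omega(1/\alpha)$ is necessary even without privacy and with unlimited public data. Under pure privacy, $n=\Omega(1/(\epsilon^2\alpha^2))$ is necessary (Theorem 2).

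3. We prove the guarantee of the second theorem of SXW, on mixture distributions, including its $\alpha$-independent private sample size (Theorem 3). We need fewer assumptions, and we output one classifier instead of a list, which answers a question they left open.

The main proof is in Section 4.1. Theorems 2 and 3 are proved in the Appendix and are not needed for it.

## 2 Related Work

| Result | Private samples | Public samples | Setting |
|---|---|---|---|
| Daniely and Feldman (2019), as evaluated by SXW | $\tilde O(d^{10}/(\epsilon^2\gamma^{12}\alpha^6))$ | same | margin $\gamma$ |
| SXW, Claim 1 | $\tilde O(d\,\mathrm{Poly}(1/\epsilon,1/\alpha))$ | $O(d/\alpha^4)$ | Definition 3 |
| **Theorem 1** | $O(d/(\epsilon^2\alpha^2))$ | $O(d/\alpha^2)$ | Definition 3 |
| SXW, Section 5 (outputs a list) | $\tilde O(d\,\mathrm{Poly}(1/\epsilon))$ | $\tilde O(d/\alpha^2)$ | mixture |
| **Theorem 3** | $O(d/\epsilon^2)$ | $O(d/\alpha^2)$ | mixture |

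*Table 1: Sample sizes for error $\alpha$, with the confidence, $\delta$, the radius and the distribution parameters held constant.*

The closest earlier idea is due to Daniely and Feldman (2019). They observed that the expectation of $|\langle w,x\rangle|-\langle w,yx\rangle$ depends on the labels only through $\mathbb E[yx]$, which can be estimated without interaction. We use the same observation, but proceed differently in two ways. Firstly, they sum this loss over $2d$ shifts of $w$, which needs a margin, while we impose one linear normalization. Secondly, they simulate a gradient method by statistical queries, while we analyze an exact empirical minimizer. Patrini et al. (2016) had earlier studied such factorizations of losses.

The entries of $\mathbb E[yx]$ are the degree-one Chow parameters (Chow, 1961). Learning by estimating them and then reconstructing the halfspace is an established strategy (De et al., 2014; Diakonikolas, Kane and Stewart, 2018). Our linear program takes the place of the iterative reconstruction in those works. Plan and Vershynin (2013) use a similar normalization in one-bit compressed sensing, where all labels are visible.

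Our randomizer is a form of the hemisphere mechanism of Duchi, Jordan and Wainwright (2018). Planar wedge estimates like Lemma 3 are standard under our assumptions; see Diakonikolas et al. (2020). We know of no published argument for Claim 1 other than that of SXW. Our comments concern their arXiv version, and we have not compared it with the later journal version.

## 3 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm. The distribution $\mathcal P$ of $(x,y)\in\mathbb R^d\times\{\pm1\}$ has marginal $\mathcal P_x$, and all records satisfy $\|x\|\le R$. We put $\xi=yx$ and $c=\mathbb E[\xi]$. A distribution is *isotropic* if it has mean zero and identity covariance.

### 3.1 PAC Learning Halfspaces

As in SXW, the problem is realizable: some unit vector $w^*$ satisfies $\langle w^*,\xi\rangle\ge0$ almost surely. The error of a vector $w$ is $\mathrm{err}(w)=\Pr[\mathrm{sign}\langle w,x\rangle\ne y]$.

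We use two standard facts about i.i.d. random vectors $X_1,\dots,X_k$ in $\mathbb R^p$. Each holds with probability at least $1-\beta$.

**Fact 1 (averages).** *If $\|X_1\|\le B$ almost surely, then*
$$\Big\|\frac1k\sum_iX_i-\mathbb EX_1\Big\|\le \frac{B\big(1+\sqrt{2\log(1/\beta)}\big)}{\sqrt k}.$$

This is McDiarmid's inequality, since the left side has mean at most $B/\sqrt k$ and bounded differences $2B/k$.

**Fact 2 (VC inequality; Shalev-Shwartz and Ben-David, 2014, Theorem 6.8).** *Simultaneously for all open or closed affine halfspaces $H$, the fraction of the $X_i$ in $H$ is within $C\sqrt{(p+\log(1/\beta))/k}$ of $\Pr[X_1\in H]$. Here $C$ is an absolute constant.*

### 3.2 Differential Privacy

**Definition 1.** A randomizer $\mathcal A$ is *$(\epsilon,\delta)$-LDP* if $\Pr[\mathcal A(a)\in E]\le e^\epsilon\Pr[\mathcal A(a')\in E]+\delta$ for all records $a,a'$ and all events $E$. A protocol is *$(\epsilon,\delta)$-NLDP* if each user sends one message, produced by such a randomizer chosen before any message is seen. When $\delta=0$, we omit $\delta$ and call the privacy *pure*.

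**Definition 2.** An *$(\epsilon,\delta,\alpha,\beta)$-NLDP learner* accesses $n$ i.i.d. records from $\mathcal P$ through an $(\epsilon,\delta)$-NLDP protocol. It also sees $m$ independent public points $q_1,\dots,q_m\sim\mathcal P_x$. With probability at least $1-\beta$, it outputs $\hat w$ with $\mathrm{err}(\hat w)\le\alpha$.

A learner for $\delta=0$ is a learner for every $\delta\ge0$.

**Lemma 1.** *For $\epsilon\in(0,1)$, there is an efficient $\epsilon$-LDP randomizer $Z$ on $\{\|v\|\le R\}$ with $\mathbb EZ(v)=v$ and $\|Z(v)\|\le4R\sqrt d/\epsilon$.*

*Proof.* Draw a unit vector $g$ with density
$$f(g)=1+\frac{\epsilon\|v\|}{3R}\,\mathrm{sign}\langle g,v\rangle$$
relative to the uniform distribution. To do so, draw $g$ uniformly, keep it with probability $f(g)/2$, and negate it otherwise. The densities for two inputs have ratio at most $\frac{1+\epsilon/3}{1-\epsilon/3}\le1+\epsilon\le e^\epsilon$.

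By rotational symmetry, $\mathbb Eg=\frac{\epsilon\lambda}{3R}v$, where $\lambda$ is the mean absolute value of a coordinate of a uniform unit vector. For a standard Gaussian vector $G$, we have $\lambda=\mathbb E|G_1|/\mathbb E\|G\|\ge\sqrt{2/(\pi d)}$. Output $Z(v)=\frac{3R}{\epsilon\lambda}g$. ∎

## 4 NLDP Algorithm via Linear Programming

We begin with the distributional assumptions, which are exactly those of SXW.

**Definition 3 (Diakonikolas et al., 2020).** Let $\mathcal P_x$ be isotropic, with $d\ge2$, and let $\gamma_V$ be the density of its projection onto a two-dimensional subspace $V$. It satisfies *$U$-anti-concentration* if $\gamma_V\le U$ for every $V$. It satisfies *$(U,r)$-anti-anti-concentration* if $\gamma_V(p)\ge1/U$ for every $V$ and every $p\in V$ with $\|p\|\le r$.

The algorithm has two parts. The private data provide an estimate of $c$. The public data then determine which direction has the smallest mean absolute projection, relative to its correlation with that estimate.

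> **Algorithm 1.**
>
> 1. User $i$ sends $Z(y_ix_i)$. The server averages the $n$ messages to obtain $\tilde c$.
> 2. The server solves
> $$\text{minimize }\ N(w)=\frac1m\sum_{j=1}^m|\langle w,q_j\rangle|\quad\text{subject to }\ \langle w,\tilde c\rangle=1,$$
> and returns a minimizer, rescaled to a unit vector $\hat w$.

Step 2 is a linear program with $d+m$ variables and $2m+1$ constraints. It has a minimizer whenever $\tilde c\neq0$. If $\tilde c=0$, the server returns any unit vector.

**Theorem 1.** *Suppose that $\mathcal P_x$ satisfies $U$-anti-concentration and $(U,r)$-anti-anti-concentration with $U,r=\Theta(1)$, and that $\|x\|\le R$. For all $\alpha,\beta,\epsilon\in(0,1)$, Algorithm 1 is a computationally efficient $(\epsilon,0,\alpha,\beta)$-NLDP learner with*
$$n=O\!\left(\frac{R^6\,d\log(2/\beta)}{\epsilon^2\alpha^2}\right),\qquad m=O\!\left(\frac{R^4\big(d+R^2\log(2/\beta)\big)}{\alpha^2}\right).$$

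**Remark 1.** Taking $R=O(1)$ gives Claim 1. SXW suppress $\beta$ in their bound on $m$, but their Algorithm 2 reads $\Theta(R^8d\log(1/\beta)/\alpha^4)$ public points, so our logarithmic factor is not an added cost. We display $R$ because isotropy forces $R^2\ge d$. The description "linear in $d$", in their work and ours, treats $R$ as a separate parameter. Our bounds remain polynomial when $R$ grows polynomially with $d$.

### 4.1 Proof of Theorem 1

For the analysis, give each public point $q_j$ its unseen label $y'_j$. Put $\xi_j=y'_jq_j$ and $\bar c=\frac1m\sum_j\xi_j$. Since $|\langle w,q_j\rangle|=|\langle w,\xi_j\rangle|$, the empirical loss
$$L(w):=N(w)-\langle w,\bar c\rangle=\frac1m\sum_{j=1}^m\big(|\langle w,\xi_j\rangle|-\langle w,\xi_j\rangle\big)$$
is an average of nonnegative terms. It vanishes at positive multiples of $w^*$.

Let $\kappa=r^3/U$, fix $0<\eta\le\kappa/3$, and suppose that
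$$\|\tilde c-c\|\le\eta,\qquad\|\bar c-c\|\le\eta,\tag{1}$$
$$\Big|\tfrac1m\#\{j:\xi_j\in H\}-\Pr[\xi\in H]\Big|\le\eta\quad\text{for all affine halfspaces }H.\tag{2}$$
Let $\theta\in[0,\pi]$ be the angle between $\hat w$ and $w^*$. The first lemma bounds $L(\hat w)$ above by a multiple of $\eta\theta$. The second bounds it below by roughly $\theta^2$.

**Lemma 2.** *If (1) holds, then $L(\hat w)\le6\eta\theta/\kappa$.*

*Proof.* Isotropy gives $\langle u,c\rangle\le\mathbb E|\langle u,x\rangle|\le1$ for every unit vector $u$, so $\|c\|\le1$. Projecting onto a plane containing $w^*$ gives
$$\langle w^*,c\rangle=\mathbb E|\langle w^*,x\rangle|\ge\frac1U\int_{\|p\|\le r}|p_1|\,dp=\frac{4\kappa}3.$$
Hence $\kappa\le1$, $\|\tilde c\|\le2$ and $\langle w^*,\tilde c\rangle\ge\kappa$.

Let $v=sw^*$, where $s=\langle\hat w,\tilde c\rangle/\langle w^*,\tilde c\rangle>0$. Then $\langle v,\tilde c\rangle=\langle\hat w,\tilde c\rangle$, so optimality and homogeneity give $N(\hat w)\le N(v)=\langle v,\bar c\rangle$. Therefore
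$$L(\hat w)\le\langle v-\hat w,\bar c\rangle=\langle v-\hat w,\bar c-\tilde c\rangle\le2\eta\|v-\hat w\|.$$
Finally, $\|\hat w-w^*\|\le\theta$ and $|s-1|=|\langle\hat w-w^*,\tilde c\rangle|/\langle w^*,\tilde c\rangle\le2\theta/\kappa$. Thus $\|v-\hat w\|\le3\theta/\kappa$. ∎

**Lemma 3.** *We have $\mathrm{err}(\hat w)\le UR^2\theta$. If (2) holds, then*
$$L(\hat w)\ge\frac{r\theta}{2\pi}\Big(\frac{r^2\theta}{6U}-\eta\Big).$$

*Proof.* Let $V$ be a plane containing $\hat w$ and $w^*$. The projection of $\xi$ onto $V$ lies in the half-plane $\langle w^*,p\rangle\ge0$, where it has density $\gamma_V(p)+\gamma_V(-p)$. This density is at most $2U$, and it is at least $2/U$ when $\|p\|\le r$.

Up to a null set, $\hat w$ errs exactly on the wedge $\{p:\langle w^*,p\rangle>0>\langle\hat w,p\rangle\}$, which has angle $\theta$. The part of the wedge within radius $R$ has area $R^2\theta/2$. This proves the first claim.

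Use polar coordinates $(\rho,\psi)$ on the wedge, with $0<\psi<\theta$ and $\langle\hat w,p\rangle=-\rho\sin\psi$. The region $r/2\le\rho\le r$, $\theta/4\le\psi\le\theta/2$ has area $3r^2\theta/32$, and hence probability at least $r^2\theta/(6U)$. On this region $\sin\psi\ge2\psi/\pi$, so $\langle\hat w,p\rangle\le-r\theta/(4\pi)$.

By (2), the halfspace $\{z:\langle\hat w,z\rangle\le-r\theta/(4\pi)\}$ therefore contains at least a fraction $r^2\theta/(6U)-\eta$ of the $\xi_j$. Each of them contributes a term of at least $r\theta/(2\pi)$ to the average $L(\hat w)$. ∎

**Proof of Theorem 1.** Privacy follows from Lemma 1. Under (1) and (2), Lemmas 2 and 3 give
$$\theta\le A\eta,\qquad\text{where }A=\frac{6U}{r^2}\Big(1+\frac{12\pi}{r\kappa}\Big)=O(1).$$
Choose $\eta=\min\{\kappa/3,\ \alpha/(AUR^2)\}=\Omega(\alpha/R^2)$. Then $\mathrm{err}(\hat w)\le UR^2\theta\le\alpha$.

Apply Fact 1 to the messages, with $B=4R\sqrt d/\epsilon$, and to the $\xi_j$, with $B=R$. Apply Fact 2 to the $\xi_j$. Allowing failure probability $\beta/3$ each time, we obtain (1) and (2) with
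$$n=O\!\left(\frac{R^2d\log(2/\beta)}{\epsilon^2\eta^2}\right),\qquad m=O\!\left(\frac{d+R^2\log(2/\beta)}{\eta^2}\right).$$
These are the stated bounds. ∎

### 4.2 The Private Sample Size Must Depend on the Error

**Theorem 2.** *Let $\mathcal P_x$ be uniform on the disc of radius $2$ in $\mathbb R^2$, which satisfies Definition 3 with $U=4\pi$ and $r=R=2$. Let $\alpha<1/3$ and $\beta<1/2$. Suppose an algorithm achieves error at most $\alpha$ with probability at least $1-\beta$ for every $w^*$, using $n$ labeled samples and any number of unlabeled samples. Then*
$$n\ge\frac{1-2\beta}{3\alpha}.$$
*If the algorithm is $\epsilon$-NLDP, then also*
$$n\ge\frac{(1-2\beta)^2}{18(e^\epsilon-1)^2\alpha^2}.$$

**Remark 2.** The first bound rules out the $\alpha$-independent statement in Section 4 of SXW, even if $\tilde O$ hides powers of $\log(1/\alpha)$. Their argument treats a fixed classifier of error at most $3/16$ as a source of Massart noise. Massart noise requires a flip probability below $1/2$ at each point, whereas a fixed classifier is wrong with probability one throughout its error region.

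## 5 NLDP Algorithm via Symmetry of Mixtures

In Theorem 2, unlabeled points carry no information about $w^*$. For mixture distributions they carry almost all of it, and the private sample size can then be independent of $\alpha$.

**Definition 4.** We call $\mathcal P$ a *$U$-mixture* with mean $\mu$ if $y$ is a uniform sign and $x=y\mu+z$. Here $z$ is isotropic and independent of $y$, and $\langle u,z\rangle$ has density at most $U$ for every unit vector $u$.

This class contains the mixtures of Frei et al. (2022) used by SXW. We continue to assume realizability, as SXW do.

The algorithm again has two parts. First, since $c=\mu$ and $\mathbb E[xx^\top]=I+\mu\mu^\top$, one step of power iteration on the public data sharpens a rough private estimate of $\mu$. Second, $\xi=\mu+yz$ is symmetric about $\mu$, so
$$\mathrm{err}(w)\le\Pr[\langle w,\xi\rangle\le0]=\Pr[\langle w,\xi\rangle\ge2\langle w,\mu\rangle].\tag{3}$$
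The last event can be controlled without labels, by keeping $|\langle w,x\rangle|$ small. We therefore replace the average in Algorithm 1 by a maximum.

> **Algorithm 2.**
>
> 1. Obtain $\tilde c$ as in Algorithm 1, and compute
> $$u=\frac{\tilde c}{\|\tilde c\|},\qquad S=\frac1m\sum_{j=1}^m q_jq_j^\top-I,\qquad\hat\mu=\frac{Su}{\sqrt{u^\top Su}}.$$
> 2. Solve the linear program
> $$\text{minimize }\ M(w)=\max_j|\langle w,q_j\rangle|\quad\text{subject to }\ \langle w,\hat\mu\rangle=1,$$
> and return a minimizer, rescaled to a unit vector $\hat w$.

If a step is undefined, the server returns any unit vector.

**Theorem 3.** *Let $\mathcal P$ be a realizable $U$-mixture with $U=O(1)$ and $\|x\|\le R$. For all $\alpha,\beta,\epsilon\in(0,1)$, Algorithm 2 is a computationally efficient $(\epsilon,0,\alpha,\beta)$-NLDP learner with*
$$n=O\!\left(\frac{R^2d\log(2/\beta)}{\epsilon^2}\right),\qquad m=O\!\left(\frac{R^2\big(d+R^6\log(2/\beta)\big)}{\alpha^2}\right).$$

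**Remark 3.** For $R=O(1)$, this gives the sample sizes in the mixture theorem of SXW. It does not use their assumptions of sub-exponential tails, anti-anti-concentration or large $\|\mu\|$. Their theorem guarantees only that some member of a list is accurate, and they ask whether it can be found without a second round. Algorithm 2 returns one accurate classifier after one round.

## 6 Conclusion

In both settings of SXW, one private average and one linear program suffice to learn a halfspace. Under anti-concentration and anti-anti-concentration, the private sample size must grow as the error shrinks, and $1/(\epsilon^2\alpha^2)$ is the correct dependence under pure privacy. For realizable mixtures, a constant-accuracy private estimate is enough. We have not tried to optimize the powers of $R$.

## Appendix A. Omitted Proofs

### A.1 Proof of Theorem 2

We use the standard two-point method. Take unit vectors $w_0,w_1$ at angle $3\pi\alpha$, and let $\mathcal P_0,\mathcal P_1$ be the corresponding labeled distributions. The two halfspaces disagree with probability $3\alpha$, so no classifier has error at most $\alpha$ under both. The laws of the algorithm's output in the two cases therefore have total variation distance at least $1-2\beta$.

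Couple the two runs by using the same points and the same internal randomness. The outputs agree unless one of the $n$ labeled points falls in the disagreement region. Hence $1-2\beta\le3\alpha n$, which is the first bound.

For the second bound, we use Theorem 1 of Duchi, Jordan and Wainwright (2018). It states that if an $\epsilon$-LDP randomizer maps input laws $\mathcal P_0,\mathcal P_1$ to output laws $Q_0,Q_1$, then
$$\mathrm{KL}(Q_0\|Q_1)\le4(e^\epsilon-1)^2\,\mathrm{TV}(\mathcal P_0,\mathcal P_1)^2.$$
Here $\mathrm{TV}(\mathcal P_0,\mathcal P_1)=3\alpha$. The public points and any shared randomness have the same law in both cases, and conditionally on them the messages are independent. The chain rule and Pinsker's inequality then give
$$(1-2\beta)^2\le\tfrac12\cdot n\cdot4(e^\epsilon-1)^2(3\alpha)^2=18n(e^\epsilon-1)^2\alpha^2.\qquad∎$$

### A.2 Proof of Theorem 3

Privacy follows from Lemma 1. The vector $\xi=\mu+yz$ is symmetric about $\mu$ and has identity covariance. Its one-dimensional projections have density at most $U$.

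Put $a=\langle w^*,\mu\rangle$. Realizability and symmetry give $0\le\langle w^*,\xi\rangle\le2a$ almost surely. This variable has mean $a$ and variance $1$, so
$$1\le a\le\|\mu\|\le R,\qquad M(w^*)\le2a.\tag{4}$$

Let $\eta=\min\{1/2,\ \alpha/(1+8UR)\}$, and define the $\xi_j$ as in Section 4.1. Apply Fact 1 to the messages and to the matrices $q_jq_j^\top$, whose Frobenius norms are at most $R^2$. Apply Fact 2 to the $\xi_j$. With the stated sample sizes, with probability at least $1-\beta$, we have (2) and
$$\|\tilde c-\mu\|\le\frac12,\qquad\|S-\mu\mu^\top\|_F\le\zeta:=\frac{\eta}{4R}\le\frac18.$$
We work on this event.

*The estimate of $\mu$.* Let $b=\langle\mu,u\rangle$. Since $\langle\mu,\tilde c\rangle\ge\|\mu\|(\|\mu\|-1/2)>0$, we have $b>0$. Since $\mu$ is within distance $1/2$ of the line spanned by $u$, we have $b^2\ge\|\mu\|^2-1/4\ge3/4$.

Because $|u^\top Su-b^2|\le\zeta$, the number $\hat b=\sqrt{u^\top Su}$ satisfies $\hat b\ge1/2$ and $|\hat b-b|\le\zeta/(\hat b+b)\le\zeta$. The identity
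$$\hat b\,(\hat\mu-\mu)=(S-\mu\mu^\top)u+(b-\hat b)\mu$$
now gives $\|\hat\mu-\mu\|\le2(1+R)\zeta\le\eta$.

*The linear program.* We have $\langle w^*,\hat\mu\rangle\ge a-\eta>0$. Optimality and (4) give
$$\frac{M(\hat w)}{\langle\hat w,\hat\mu\rangle}\le\frac{M(w^*)}{\langle w^*,\hat\mu\rangle}\le\frac{2a}{a-\eta}\le2+4\eta.$$
Hence
$$M(\hat w)\le(2+4\eta)(\langle\hat w,\mu\rangle+\eta)\le2\langle\hat w,\mu\rangle+8R\eta.$$
The halfspace $\{p:\langle\hat w,p\rangle>M(\hat w)\}$ contains none of the $\xi_j$, so by (2) it has probability at most $\eta$. By (3) and the density bound,
$$\mathrm{err}(\hat w)\le\Pr\big[\langle\hat w,\xi\rangle\ge2\langle\hat w,\mu\rangle\big]\le\eta+8UR\eta\le\alpha.\qquad∎$$
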